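\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fD}{\mathfrak{D}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A direct proof of fully distributed consensus for linear stochastic
multi-agent systems under directed topologies with a spanning tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the directed consensus theorem
of Hou, Zong and He. For identical linear agents with a common scalar
multiplicative noise, their adaptive protocol achieves mean square and almost
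sure consensus whenever the graph contains a spanning tree and the stochastic
algebraic Riccati equation has a positive definite solution. One Lyapunov
argument, based on the ordinary It\^o formula, gives global existence and both
kinds of consensus for every gain exponent $\mu\ge1$ and all positive gain
parameters. The original proof omits a second-order It\^o term, and an example
shows that its Lyapunov inequality can fail. The present proof accounts for all
such terms without additional assumptions.
\end{abstract}

\section{Introduction}
A consensus protocol for multi-agent systems (MASs) is fully distributed if its
design uses no global information about the communication graph. Adaptive gains
are the usual way to obtain such protocols. For undirected graphs, this was done
in \cite{LRLF}. In \cite{LWDR}, directed leader--follower graphs were treated by
means of a state-dependent gain and an integral Lyapunov function. Leaderless
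directed graphs were studied in \cite{MRCA,LD}, and an additive state-dependent
gain was introduced in \cite{LLDF}. These works concern deterministic dynamics.

Recently, Hou, Zong and He \cite{HZH} proposed a family of such protocols for
agents with multiplicative Brownian noise. Their main result
\cite[Theorems IV.1 and IV.2]{HZH} asserts mean square (m.s.) and almost sure
(a.s.) consensus when the directed graph contains a spanning tree and a
stochastic Riccati equation has a positive definite solution. We know of no
other proof. Their argument combines functional It\^o calculus, an existence
lemma for path-dependent equations, separate estimates on two blocks of the
graph, Barbalat's lemma and a stochastic LaSalle principle. However, it leaves
out the quadratic variation term of a nonquadratic Lyapunov function, and no
choice of positive weights in that function repairs the omission
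(Section~\ref{sec:ex}).

The contributions of this work are the following.

i) Under the same hypotheses on the agents and the graph, the theorem is proved
by ordinary It\^o calculus. None of the five tools listed above is needed.

ii) The cases $\mu>1$ and $\mu=1$ of the gain exponent, which have separate
proofs in \cite{HZH}, are covered at once. The conditions $k_1,k_2,c_i(0)\ge1$
imposed there for $\mu>1$ are relaxed to positivity.

iii) The gap in the original argument is exhibited and closed. This costs one
auxiliary process and one lemma on a linear differential equation.

The idea is as follows. The input acts on one part $z$ of the consensus error,
and the other part is m.s.\ stable up to a forcing by $z$. We write
$z=\eta+\zeta$, where $\eta$ carries all the noise and is kept small by a strong
artificial damping. The remainder $\zeta$ is differentiable, so the
deterministic Lyapunov function can be applied to it.

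Several ingredients are borrowed. The integral Lyapunov function comes from
\cite{LWDR,MRCA}, and Lemma~\ref{lem:R} merges two known graph inequalities, see
\cite[Lemmas 2 and 3]{LD}. Separating the actuated coordinates is classical in
high-gain adaptive control \cite{BW}. Subtracting a process that carries the
noise is a standard device for stochastic partial differential equations
\cite{DD}, and a damping that blows up at a boundary is the device of funnel
control \cite{IRS}. The change of variable in Lemma~\ref{lem:h} follows the
\L ojasiewicz--Kurdyka estimate for the length of a gradient trajectory
\cite{Ku}. Related bounds, uniform over diagonal gains, occur in the theory of
robust $D$-stability \cite{Ab,CS}. No result of these papers is assumed.

Section~\ref{sec:pf} formulates the problem. Section~\ref{sec:lem} proves two
deterministic lemmas, and Section~\ref{sec:main} proves the theorem.
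Section~\ref{sec:ex} contains the example, and Section~\ref{sec:con} concludes.

\textbf{Notations:} $|\cdot|$ is the Euclidean norm, $\otimes$ is the Kronecker
product, $\mathbf 1$ is the vector of ones, and $a^+=\max\{a,0\}$. The drift and
diffusion coefficients of an It\^o process $Y$ are defined by
$dY=\fL Y\,dt+\fD Y\,dw$. The letters $K$ and $\kappa$ denote positive constants
that may change from line to line. In Section~\ref{sec:lem} they depend only on
the graph. Afterwards they may also depend on $A,B,C,P,\mu,k_1,k_2$ and $c(0)$.

\section{Problem Formulation}\label{sec:pf}
Consider $N\ge2$ agents and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that
agent $i$ receives information from agent $j$. The Laplacian $L$ is given by
$(Ly)_i=\sum_ja_{ij}(y_i-y_j)$, and $\cH\subset\R^N$ denotes its range. The graph
contains a spanning tree if the information of some agent, called a root,
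reaches all the others along directed paths. In that case $\ker L=\R\mathbf 1$.

The agents obey
\begin{equation}\label{eq:sys}
dx_i=(Ax_i+Bu_i)\,dt+Cx_i\,dw,\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$, $u_i\in\R^m$, and $w$ is a standard scalar Brownian motion.
Let $P>0$ solve the stochastic algebraic Riccati equation (SARE)
\begin{equation}\label{eq:sare}
A^TP+PA-PBB^TP+C^TPC+I_n=0 .
\end{equation}
With $\xi_i=\sum_ja_{ij}(x_i-x_j)$ and $\sigma_i=\xi_i^TP\xi_i$, the protocol of
\cite{HZH} for directed graphs is
\begin{equation}\label{eq:prot}
u_i=-k_1c_i\Big(k_2+\frac{\sigma_i}{c_i}\Big)^{\mu}B^TP\xi_i,\qquad
\dot c_i=\xi_i^TPBB^TP\xi_i .
\end{equation}
Dropping the index $i$ stacks the vectors of all agents, so that
$\xi=(L\otimes I_n)x$. For a stacked vector $y\in\R^{Np}$, let $y^l\in\R^N$
collect the $l$th components of $y_1,\dots,y_N$. We write $y\in\cH^p$ if every
$y^l$ lies in $\cH$. Thus $\xi\in\cH^n$.

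\begin{definition}
The protocol achieves m.s.\ (respectively a.s.) consensus if, for every
$x(0)\in\R^{nN}$ and all $i,j$, one has $\E|x_i(t)-x_j(t)|^2\to0$ (respectively
$|x_i(t)-x_j(t)|\to0$ a.s.) as $t\to\infty$.
\end{definition}

Once $c$ is counted as part of the state, the closed loop is an ordinary It\^o
equation with smooth coefficients. Besides It\^o's formula, we use three
textbook facts. An It\^o equation with locally Lipschitz coefficients on an open
set has a unique maximal solution, which leaves every compact subset if its
lifetime is finite. A nonnegative continuous supermartingale $Y$ satisfies
$\mathbb P(\sup_tY(t)\ge a)\le\E Y(0)/a$ for $a>0$. A continuous local martingale
converges a.s.\ on the event that its total quadratic variation is finite.

\section{Uniform Lyapunov estimates for the directed topology}\label{sec:lem}
In this section the graph contains a spanning tree, and
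$D=\diag\{d_1,\dots,d_N\}$ is an arbitrary positive diagonal matrix. The
constants do not depend on $D$. This matters because the gains of different
agents need not be comparable.

\begin{lemma}\label{lem:R}
There is a matrix $R=\diag\{r_1,\dots,r_N\}>0$, depending only on the graph,
such that $2v^TRLv\ge|v|^2$ whenever $v=Dy$ with $y\in\cH$.
\end{lemma}

\begin{proof}
Fix a root $k$. The Markov chain with jump rates $a_{ij}$ reaches $k$ from every
state. Hence its stationary distribution $\pi$, which satisfies $\pi^TL=0$, has
a strongly connected support $S$ containing $k$. Let $s_i$ be the expected time
spent at $i$ before reaching $k$, summed over all starting states. Then $s_k=0$.
The other $s_i$ are positive, and they are the column sums of the inverse of the
matrix obtained by deleting row and column $k$ of $L$. Thus $(s^TL)_j=1$ for
$j\ne k$, and $(s^TL)_k=1-N$ because $L\mathbf 1=0$.

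Put $r=s+\beta\pi$ with $\beta>0$. The identity
$2v_i(v_i-v_j)=(v_i-v_j)^2+v_i^2-v_j^2$ gives
\[
2v^TRLv=\sum_{i,j}r_ia_{ij}(v_i-v_j)^2+|v|^2-Nv_k^2 .
\]
Since $\pi^Ty=0$, some $j\in S$ has $v_jv_k\le0$. Following a path from $k$ to
$j$ in $S$ yields $v_k^2\le K\sum_{i,l}\pi_ia_{il}(v_i-v_l)^2$. It remains to
take $\beta\ge NK$.
\end{proof}

\begin{lemma}\label{lem:h}
There is a quadratic form $h_D$ on $\cH$, depending smoothly on $D$, such that
for all $y\in\cH$,
\begin{gather}
\nabla h_D(y)\cdot LDy=y^TRDy,\label{eq:lyap}\\
\kappa|y|^2\le h_D(y)\le K|y|^2,\qquad
|\partial_ih_D(y)|+|\partial_i\partial_jh_D(y)|\le K|y|^2,\label{eq:hb}
\end{gather}
where $\partial_i=\partial/\partial(\log d_i)$.
\end{lemma}

\begin{proof}
Let $\dot y=-LDy$ with $y(0)\in\cH$ and $|y(0)|=1$. Write $y(0)=Lb$ with
$|b|\le K$. Then $y(t)=Le^{-tDL}b$, and $e^{-tDL}$ is a stochastic matrix, so
$|y(t)|\le K$. Put $v=Dy$ and $Q=y^TRDy$. Lemma~\ref{lem:R} gives
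$\dot Q\le-|v|^2$, so $y$ decays exponentially. Consequently, for each quadratic
form $f$ on $\cH$, the equation $\nabla h(y)\cdot LDy=f(y)$ has the unique
quadratic solution
\begin{equation}\label{eq:int}
h(y(0))=\int_0^\infty f(y(t))\,dt .
\end{equation}
In particular, \eqref{eq:lyap} is an invertible linear system, and it defines
$h_D$ smoothly in $D$.

At each time, the index $i$ of the largest term of $Q=\sum_ir_id_iy_i^2$
satisfies $Q\le Kd_i$ and $|v|^2\ge d_i^2y_i^2\ge\kappa d_iQ$. Taking $Q$ as the
variable of integration, we obtain
\[
\int_0^\infty\frac{|v|^{4/3}}{Q^{1/3}}\,dt
\le\int_0^\infty\frac{-\dot Q}{|v|^{2/3}Q^{1/3}}\,dt
\le K\sum_i\int_0^{Kd_i}\frac{dQ}{d_i^{1/3}Q^{2/3}}\le K .
\]
Let $\ell=\int_0^\infty|v|\,dt$ and $J=\int_0^\infty Q\,dt=h_D(y(0))$.
H\"older's inequality and the last bound give $\ell\le KJ^{1/4}$. Moreover,
$J\le K\ell$ because $|y|\le K$, and $1\le\int_0^\infty|\dot y|\,dt\le K\ell$.
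Hence both $\ell$ and $J$ lie in $[\kappa,K]$, which proves the first part of
\eqref{eq:hb}.

Differentiating \eqref{eq:lyap} gives
\[
\nabla(\partial_ih_D)(y)\cdot LDy=\big(r_iy_i-\nabla h_D(y)\cdot Le_i\big)d_iy_i,
\]
where $e_i$ is the $i$th unit vector. The right side is at most $K|y||Dy|$ in
absolute value, so \eqref{eq:int} gives $|\partial_ih_D(y(0))|\le K\ell\le K$.
Applying $\partial_j$ gives an equation for $\partial_i\partial_jh_D$ whose right
side is $\delta_{ij}$ times the one above, minus
$\nabla(\partial_jh_D)\cdot Le_i\,d_iy_i+\nabla(\partial_ih_D)\cdot Le_j\,d_jy_j$.
This is again at most $K|y||Dy|$ in absolute value, and \eqref{eq:int} completes
the proof.
\end{proof}

\section{Fully distributed consensus for stochastic MASs}\label{sec:main}
The following statement contains Theorems IV.1 and IV.2 of \cite{HZH}.

\begin{theorem}\label{thm}
Assume that the directed graph contains a spanning tree and that $P>0$ solves
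the SARE \eqref{eq:sare}. Let $\mu\ge1$, $k_1,k_2>0$ and $c_i(0)>0$. Then, for
every $x(0)\in\R^{nN}$, the closed loop \eqref{eq:sys}, \eqref{eq:prot} has a
unique global solution, and each $c_i$ converges a.s.\ to a limit with finite
mean. The protocol achieves m.s.\ and a.s.\ consensus.
\end{theorem}

\begin{proof}
We construct a function $U\ge0$ with $\fL U\le-|\xi|^2$ in Steps 1--5, and draw
the conclusions in Step 6.

\emph{Step 1: Coordinates.}
Replace $x_i$ by $OP^{1/2}x_i$ for a suitable orthogonal $O$, and transform
$A,B,C$ accordingly. Then \eqref{eq:prot} holds with $P=I_n$, and
\[
A+A^T+C^TC-BB^T<0,\qquad BB^T=\diag\{G,0\},
\]
where $G$ is a positive diagonal matrix of size $p=\operatorname{rank}B$. Split
$\xi_i=(z_i,q_i)$ with $z_i\in\R^p$ (either part may be void), and let $A_1,A_2$
and $C_1,C_2$ be the corresponding row blocks. For $a\in\R^p$, put
\[
\omega_i(a)=k_2c_i+|q_i|^2+|a|^2,\qquad
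\rho_i(a)=k_1c_i^{1-\mu}\omega_i(a)^\mu,\qquad \phi_i(a)=\rho_i(a)a,
\]
and let $\phi(z)$ stack the vectors $\phi_i(z_i)$. With
$dF_i=A_1\xi_i\,dt+C_1\xi_i\,dw$, the error system is
\begin{equation}\label{eq:err}
dz=-(L\otimes G)\phi(z)\,dt+dF,\qquad
dq_i=A_2\xi_i\,dt+C_2\xi_i\,dw,\qquad \dot c_i=z_i^TGz_i .
\end{equation}
Since $\fL|q_i|^2\le2\xi_i^TA\xi_i+|C\xi_i|^2-2z_i^TA_1\xi_i
\le-\kappa|\xi_i|^2+K|z_i||\xi_i|$, we have
\begin{equation}\label{eq:q}
\fL|q|^2\le-\kappa|\xi|^2+K|z|^2 .
\end{equation}

Because $\mu\ge1$ and $c_i\ge c_i(0)$, we have $\omega_i\ge\kappa$ and
\begin{equation}\label{eq:rho}
\rho_i\ge\kappa\omega_i,\qquad
|\nabla^j\rho_i|\le K\rho_i\omega_i^{-j/2}\quad(j=1,2),\qquad
-K\rho_i\le\frac{\partial\rho_i}{\partial c_i}\le K,
\end{equation}
where $\nabla$ acts on $(a,q_i)$. For the last bound, note that
$\partial\rho_i/\partial c_i=k_1[\mu k_2\nu^{\mu-1}-(\mu-1)\nu^\mu]$ is
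nonincreasing in $\nu=\omega_i/c_i\ge k_2$. By \eqref{eq:rho}, $\log\rho_i$ is
$K$-Lipschitz in $a$ and $|\nabla_a^2\phi_i|\le K\rho_i$. Since $\rho_i$
increases with $|a|$, it follows that
$|\nabla_a^2\phi_i(\theta a+\theta'b)|\le K\rho_i(a)$ for $|b|\le1$ and
$\theta,\theta'\in[0,1]$. Integrating twice gives, for $|b|\le1$,
\begin{equation}\label{eq:taylor}
|\phi_i(b)-\rho_i(0)b|\le K\rho_i(0)|b|^2,\qquad
|\phi_i(a+b)-\phi_i(a)-\phi_i(b)|\le K|b||\phi_i(a)| .
\end{equation}

\emph{Step 2: Removing the noise from $z$.}
Let $D=\diag\{\rho_1(0),\dots,\rho_N(0)\}$ and $H(\eta)=\sum_lh_D(\eta^l)$. For
$\eta,\zeta\in\cH^p$ with $|\eta|\le1$, write $v=\phi(\zeta)$. Apply
\eqref{eq:lyap} to each $\eta^l$ and Lemma~\ref{lem:R} to each
$v^l=\diag\{\rho_i(\zeta_i)\}\zeta^l$, and bound the errors by
\eqref{eq:taylor} and \eqref{eq:hb}. This gives
\begin{align}
\nabla H(\eta)\cdot(L\otimes G)\phi(\eta)
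&\ge(\kappa-K|\eta|)\sum_i\rho_i(0)|\eta_i|^2,\label{eq:d1}\\
v^T(RL\otimes G)[\phi(\zeta+\eta)-\phi(\eta)]
&\ge(\kappa-K|\eta|)|v|^2 .\label{eq:d2}
\end{align}
Set $W=K_0H(\eta)$. By \eqref{eq:hb}, we can fix $K_0$ so large that
$W\ge|\eta|^2$ and that $W<1$ forces $K|\eta|\le\kappa/2$ in \eqref{eq:d1} and
\eqref{eq:d2}. Let $M\ge1$ be a parameter to be chosen in Step 5.
\emph{No constant $K$ or $\kappa$ depends on $M$.} Put
\[
\psi=\frac1{1-W},\qquad X=M+|\xi|^2,\qquad \Theta=M+|q|^2,
\]
and define the process $\eta$ by
\begin{equation}\label{eq:eta}
d\eta=-\big[(L\otimes G)\phi(\eta)+\psi^2X\eta\big]dt+dF,\qquad\eta(0)=0 .
\end{equation}
The system \eqref{eq:err}, \eqref{eq:eta} has smooth coefficients on the open
subset $\{W<1\}$ of $\cH^n\times(0,\infty)^N\times\cH^p$. Let $T$ be the lifetime
of its maximal solution $(\xi,c,\eta)$. On $[0,T)$, the process $\zeta=z-\eta$
is differentiable, with
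\begin{equation}\label{eq:zeta}
\dot\zeta=-(L\otimes G)[\phi(\zeta+\eta)-\phi(\eta)]+\psi^2X\eta .
\end{equation}

\emph{Step 3: The estimate for $\eta$.}
Regard $W$ as a function of $\eta$ and the variables $\log\rho_i(0)$. By
\eqref{eq:hb} and $|\eta|\le1$, its first derivatives are bounded by $K|\eta|$
and its second derivatives by $K$. By \eqref{eq:rho},
$|\fL\log\rho_i(0)|\le K(|\xi|+|\xi|^2)$, and the diffusion coefficients of
$\log\rho_i(0)$ and $\eta$ are bounded by $K|\xi|$. It\^o's formula and
\eqref{eq:d1} therefore give $|\fD W|\le K|\xi|$ and
\[
\fL W\le-2\psi^2XW+K|\eta||\xi|+K|\xi|^2\le-\psi^2XW+K|\xi|^2 .
\]
Hence $\fL\psi^5=5\psi^6\fL W+15\psi^7(\fD W)^2\le-5\psi^8XW+K\psi^7|\xi|^2$.
Now $X\ge|\xi|^2$, and $K\psi^7-4\psi^8W=(K+4)\psi^7-4\psi^8$ is bounded above.
Thus
\begin{equation}\label{eq:psi}
\fL\psi^5\le-\psi^8XW+K|\xi|^2 .
\end{equation}

\emph{Step 4: The estimate for $\zeta$.}
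Let
\[
V=\sum_ir_iV_i,\qquad
V_i=|\zeta_i|^2\int_0^1\theta\rho_i(\theta\zeta_i)\,d\theta .
\]
Since $\rho_i$ is radial, $\nabla_{\zeta_i}V_i=\phi_i(\zeta_i)=v_i$. From
$\rho_i\ge\kappa\omega_i$, the monotonicity of $\rho_i$ and $|\eta|\le1$, we get
\begin{equation}\label{eq:size}
\kappa|\zeta|^4\le V\le K|\zeta||v|,\qquad |\zeta|^3\le K|v|,\qquad
X\le3\Theta+2|\zeta|^2,
\end{equation}
and also $|\xi_i|^2\le K\omega_i(\zeta_i)$. For $j\le2$, the function
$\rho_i\omega_i^{-j/2}$ is nondecreasing in $|a|$, because $\mu\ge1$. So
\eqref{eq:rho} gives
\[
|\xi_i|^j|\nabla_{q_i}^jV_i|\le K|\zeta_i||v_i|\quad(j=1,2),\qquad
\dot c_i\frac{\partial V_i}{\partial c_i}\le K|\xi_i|^2|\zeta_i|^2
\le K|\zeta_i||v_i| .
\]
These bounds control all terms of It\^o's formula that come from $q$ and $c$.
With \eqref{eq:zeta} and \eqref{eq:d2}, they yield $|\fD V|\le K|\zeta||v|$ and
\[
\fL V\le-\kappa|v|^2+K\psi^2X|\eta||v|+K|\zeta||v| .
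\]

Next we divide by $\Theta$. Since $|\fL\Theta|\le K|\xi|^2$ and
$|\fD\Theta|\le K|q||\xi|$,
\[
\Theta\,\fL\frac V\Theta
=\fL V-\frac{V\fL\Theta+\fD V\,\fD\Theta}{\Theta}+\frac{V(\fD\Theta)^2}{\Theta^2}
\le\fL V+K|\zeta||v|\frac X\Theta .
\]
By \eqref{eq:size}, the last term is at most $K|\zeta||v|+K|v|^2/M$, and
$X^2\le K(\Theta^2+|\zeta||v|)$. For all large $M$, two applications of Young's
inequality, with $|\eta|^2\le W<1$, now give
\begin{align*}
\Theta\,\fL\frac V\Theta
&\le-\kappa|v|^2+K\psi^4W\Theta^2+K(1+\psi^4W)|\zeta||v|\\
&\le-\kappa|v|^2+K\psi^4W\Theta^2+K(1+\psi^8W)|\zeta|^2 .
\end{align*}
As $1\le\Theta\le X$ and $|\zeta|^2\le2|\xi|^2+2W\le2X$, we conclude that
\begin{equation}\label{eq:V}
\fL\frac V\Theta\le-\kappa\frac{|v|^2}\Theta+K\psi^8XW+K|\xi|^2 .
\end{equation}

\emph{Step 5: The Lyapunov function.}
Define
\[
U=\frac V\Theta+K_1\psi^5+K_2|q|^2+\sqrt M\sum_i(M-c_i)^+ .
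\]
Take $K_1$ larger by one than the constant $K$ in \eqref{eq:V}. Since
$\psi^8XW\ge M|\eta|^2$, \eqref{eq:psi} and \eqref{eq:V} give
\begin{equation}\label{eq:sum}
\fL\Big(\frac V\Theta+K_1\psi^5\Big)
\le-\kappa\Big(\frac{|v|^2}\Theta+M|\eta|^2\Big)+K|\xi|^2 .
\end{equation}
If $c_i<M$, the absolutely continuous term $\sqrt M(M-c_i)^+$ has drift at most
$-\kappa\sqrt M|z_i|^2$. If $c_i\ge M$, its drift is zero, but
$|v_i|^2\ge\kappa M(M+|\zeta_i|^2)|\zeta_i|^2$ by \eqref{eq:rho}. In this case
either $\sqrt M|\zeta_i|^2\le|q|^2$, or $\Theta\le\sqrt M(M+|\zeta_i|^2)$ and
hence $\sqrt M|\zeta_i|^2\le K|v_i|^2/\Theta$. Both alternatives imply
\[
\sqrt M|z_i|^2\le K\Big(\frac{|v|^2}\Theta+M|\eta|^2+|\xi|^2\Big).
\]
Summing over $i$ and using \eqref{eq:sum} and \eqref{eq:q}, we find
\[
\fL U\le(K-\kappa K_2)|\xi|^2+(KK_2-\kappa\sqrt M)|z|^2 .
\]
Choosing first $K_2$ and then $M$ large gives
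\begin{equation}\label{eq:U}
\fL U\le-|\xi|^2\qquad\text{on }[0,T).
\end{equation}

\emph{Step 6: Existence and consensus.}
By \eqref{eq:U}, the process $U(t)+\int_0^t|\xi|^2ds$, stopped on leaving a
compact subset of the state space, is a nonnegative supermartingale. Exhausting
the state space gives
\[
\sup_{t<T}U(t)<\infty\quad\text{a.s.},\qquad \E\int_0^T|\xi|^2dt\le U(0).
\]
The second bound shows that each $c_i$ increases to a limit with finite mean.
The first shows that $q$, $\psi$ and $V$ are a.s.\ bounded, and so are $\zeta$
and $\xi$ by \eqref{eq:size}. Almost every path thus stays in a compact subset
of the state space, and $T=\infty$. Then \eqref{eq:sys} is a linear equation
with a continuous adapted input on $[0,\infty)$, so the unique local solution
$(x,c)$ is global. Fatou's lemma also gives $\E U(t)\le U(0)$.

Since $\xi$ and $c$ are a.s.\ bounded, \eqref{eq:err} shows that
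$\big|\fL|\xi|^2\big|+(\fD|\xi|^2)^2$ is at most a finite random multiple of
$|\xi|^2$. It is therefore a.s.\ integrable on $[0,\infty)$, and $|\xi(t)|^2$
converges a.s. The limit is zero because $\int_0^\infty|\xi|^2dt<\infty$.

For m.s.\ convergence, let $\kappa$ be the constant in \eqref{eq:q}. It\^o's
formula for $e^{\kappa t}|q|^2$, localization and Fatou's lemma give
\[
\E|q(t)|^2\le e^{-\kappa t}|q(0)|^2+K\int_0^te^{-\kappa(t-s)}\E|z(s)|^2ds
\longrightarrow0,
\]
since $\E|z|^2$ is integrable on $[0,\infty)$. Next,
$\E[|z|^2;|z|\le2]\to0$ by bounded convergence. On $\{|z|>2\}$ we have
$|z|\le2|\zeta|$, and $\E[|\zeta|^4/\Theta]\le K\E U(t)\le KU(0)$. By the
Cauchy--Schwarz inequality,
\[
\big(\E[|z|^2;|z|>2]\big)^2\le KU(0)\big(M\,\mathbb P(|z|>2)+\E|q|^2\big)
\longrightarrow0 .
\]
Thus $\xi\to0$ both a.s.\ and in m.s. Finally, $\ker L=\R\mathbf 1$ gives
$|x_i-x_j|\le K|\xi|$, which proves the theorem.
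\end{proof}

\begin{remark}
The objects $R$, $h_D$, $\eta$ and $M$ occur only in the analysis. The protocol
is exactly that of \cite{HZH}, and it uses no global information. The additional
protocols and convergence rates given in \cite{HZH} for undirected graphs are
not treated here.
\end{remark}

\section{An example}\label{sec:ex}
This section shows why the integral Lyapunov function is applied to $\zeta$ and
not to $\xi$. The Lyapunov functions in the proofs of
\cite[Theorems IV.1 and IV.2]{HZH} are combinations, with positive weights, of
the terms
\[
c_i\int_0^{\sigma_i}k_1\Big(k_2+\frac s{c_i}\Big)^\mu ds
\]
and the squared deviations of the $c_i$ from constants. Both proofs assert that
this combination has nonpositive drift. However,
$\fD\sigma_i=2\xi_i^TPC\xi_i$, so the drift of the displayed term includes
\[
2\mu k_1\Big(k_2+\frac{\sigma_i}{c_i}\Big)^{\mu-1}(\xi_i^TPC\xi_i)^2 .
\]
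This nonnegative term is absent from both computations; see the formulas
following \cite[(12)]{HZH}.

The omission affects the asserted inequality. Take $N=2$, $a_{12}=a_{21}=1$,
$k_1=k_2=c_i(0)=1$, any $\mu\ge1$, and
\[
A=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
Then $P=I_2$ solves \eqref{eq:sare}. For $x_1(0)=(0,1)^T$ and $x_2(0)=0$, the
solution has $u_i\equiv0$, $c_i\equiv1$ and $\sigma_i(t)=e^{-3t+2w(t)}$.
Therefore
\[
\E\sigma_i(t)=e^{-t}\to0,\qquad
\E\sigma_i(t)^{\mu+1}=e^{(\mu+1)(2\mu-1)t}\to\infty .
\]
Consensus holds, in agreement with Theorem~\ref{thm}. But every combination of
the above kind dominates a positive multiple of $\sigma_1^{\mu+1}$, so its
expectation is unbounded. A nonnegative process with nonpositive drift and a
deterministic initial value has bounded expectation. Hence the asserted
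inequality fails for every choice of positive weights.

\section{Conclusion}\label{sec:con}
For the linear stochastic MASs \eqref{eq:sys}, the protocol of Hou, Zong and He
with $\mu\ge1$ and positive gain parameters achieves m.s.\ and a.s.\ consensus
whenever the directed graph contains a spanning tree and the SARE has a positive
definite solution. After the noise is removed from the actuated part of the
error, ordinary It\^o calculus gives the inequality $\fL U\le-|\xi|^2$, which
leads to global existence and to both kinds of consensus. The argument does not
give a convergence rate, and time-varying topologies are not considered.

\begin{thebibliography}{99}
\bibitem{LRLF} Z. Li, W. Ren, X. Liu, and M. Fu, ``Consensus of multi-agent
systems with general linear and Lipschitz nonlinear dynamics using distributed
adaptive protocols,'' \emph{IEEE Trans. Autom. Control}, vol.~58,
pp.~1786--1791, 2013.

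\bibitem{LWDR} Z. Li, G. Wen, Z. Duan, and W. Ren, ``Designing fully distributed
consensus protocols for linear multi-agent systems with directed graphs,''
\emph{IEEE Trans. Autom. Control}, vol.~60, pp.~1152--1157, 2015.

\bibitem{MRCA} J. Mei, W. Ren, J. Chen, and B. D. O. Anderson, ``Consensus of
linear multi-agent systems with fully distributed control gains under a general
directed graph,'' in \emph{Proc. 53rd IEEE Conf. Decision and Control}, 2014,
pp.~2993--2998.

\bibitem{LD} Z. Li and Z. Duan, ``Distributed adaptive consensus protocols for
linear multi-agent systems with directed graphs and external disturbances,''
arXiv:1410.7496, 2014.

\bibitem{LLDF} Y. Lv, Z. Li, Z. Duan, and G. Feng, ``Novel distributed robust
adaptive consensus protocols for linear multi-agent systems with directed graphs
and external disturbances,'' arXiv:1511.01331, 2015.

\bibitem{HZH} X. Hou, X. Zong, and Y. He, ``Fully distributed consensus control
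for stochastic multi-agent systems under undirected and directed topologies,''
arXiv:2603.13862, 2026.

\bibitem{BW} C. I. Byrnes and J. C. Willems, ``Adaptive stabilization of
multivariable linear systems,'' in \emph{Proc. 23rd IEEE Conf. Decision and
Control}, 1984, pp.~1574--1577.

\bibitem{DD} G. Da Prato and A. Debussche, ``Two-dimensional Navier--Stokes
equations driven by a space--time white noise,'' \emph{J. Funct. Anal.},
vol.~196, pp.~180--210, 2002.

\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with
prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.},
vol.~7, pp.~471--493, 2002.

\bibitem{Ku} K. Kurdyka, ``On gradients of functions definable in o-minimal
structures,'' \emph{Ann. Inst. Fourier}, vol.~48, pp.~769--783, 1998.

\bibitem{Ab} E. H. Abed, ``Strong D-stability,'' \emph{Systems Control Lett.},
vol.~7, pp.~207--212, 1986.

\bibitem{CS} J.-P. Casasanta and J. W. Simpson-Porco, ``A Lyapunov
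characterization of robust D-stability with application to decentralized
integral control of LTI systems,'' arXiv:2603.13608, 2026.
\end{thebibliography}

\end{document}
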